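# ON HILBERT'S FOURTH PROBLEM FOR CONTRACTIVE DISTANCES ON QUANTUM AND OTHER FINITE-DIMENSIONAL STATE SPACES

Claude

*Autonomous unpublished manuscript*

We determine all distances of positive definite density matrices, given in every finite dimension, which do not increase under quantum channels and for which mixtures are shortest paths. Each of them is of perimeter type, being the measure of a set of lines which cut the risk set. It is a unique mixture of explicit distances $\rho_\lambda$, $\lambda\in[-1,1]$, and is fixed by its values on two-point distributions. The same description is proved on the interiors of any class of finite-dimensional convex state spaces which contains the simplices and is closed under adjoining classical outcomes, for instance the class of all convex bodies. No smoothness, continuity or symmetry is assumed.

The closest earlier results are the following. Österreicher [10] obtained distances as square roots of the excess $l_p$-perimeter of the risk set. Without a root, an $f$-divergence is a distance only if it is a multiple of the variation distance [7]. Hilbert's fourth problem asks for the distances whose geodesics are straight, see [11]. The metrics of Funk and Hilbert are contractive examples [9, 13], and the $\rho_\lambda$ are, up to factors and the order of the arguments, the Hilbert $\alpha$-divergences of Buscemi and Gour [3]. Quantum extensions are usually far from unique: the only contractive Riemannian metric of classical statistics (Čencov [4]) has infinitely many (Petz [12]). Regula [14] recently showed that the variation distance has only one contractive extension which is a metric. Here uniqueness is obtained for every contractive distance with straight geodesics, among the extensions which keep this property.

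## 1. INTRODUCTION

A *state space* is a nonempty compact convex set $K$ of finite dimension. Its relative interior is denoted by $K^\circ$. The probability vectors of a given length (a simplex) and the density matrices of a given size are the basic examples. A *test* is an affine function $\phi:K\to[0,1]$. The linear part of an affine map $T$ is written $\dot T$. For $x\in K^\circ$ and a vector $v$ parallel to $K$ let
$$\|v\|_x=\inf\{c>0:\ x\pm v/c\in K\}.$$
On a simplex, $\|w\|_q=\max_i|w_i|/q_i$.

Let $K^{(n)}$, $n\ge0$, be the convex hull of $K$ and $n$ new points, each of which raises the dimension by one. Its elements are the mixtures $\theta x+(1-\theta)q$, where $x\in K$ and $q$ is a probability vector on $n$ classical outcomes. A class $\mathcal K$ of state spaces is called *admissible* if it contains a one-point space and, with every $K$, all $K^{(n)}$. It then contains simplices of all dimensions. The following affine maps between its members are called *elementary*:

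(E1) the maps from a simplex (preparations) and the maps to a simplex (measurements);

(E2) the maps $K^{(n)}\to K^{(n')}$ whose restriction to $K$ is $x\mapsto\beta x+(1-\beta)y$, with fixed $\beta\in[0,1]$ and $y\in K^{(n')}$.

**Definition.** A *straight distance* on $\mathcal K$ is a family of functions $\rho:K^\circ\times K^\circ\to[0,\infty)$, $K\in\mathcal K$, such that

(D1) $\rho(x,z)\le\rho(x,y)+\rho(y,z)$;

(D2) equality holds in (D1) if $y$ lies on the segment $[x,z]$;

(D3) $\rho(Tx,Ty)\le\rho(x,y)$ if $T$ is elementary and $Tx,Ty$ are interior points.

We shall use three known facts.

(A) (Blackwell [2].) Let $q$ be a positive probability vector and let $w,w'$ have sum zero. Suppose that $w_i/q_i$ and $w_i'/q_i$ are nonincreasing in $i$, and that each partial sum of $w'$ is at most the corresponding one of $w$. Then some stochastic matrix fixes $q$ and sends $w$ to $w'$.

(B) (See [15], Sections 2.5 and 3.4.) A convex body $K\subset\mathbb R^k$ is a Hausdorff limit of bodies $K_j\subset K^\circ$ whose support functions $h_j$ are smooth off the origin, with Hessian positive definite on $\omega^\perp$ at each unit vector $\omega$. For a body with such a support function, the gradient of that function maps the unit sphere diffeomorphically onto the boundary.

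(C) For fixed $i\ge1$, a signed measure $\nu$ on $[-S,S]$ is determined by the values of $\int(1+ts)^{-i}\,d\nu(s)$ near $t=0$, since they determine its moments. Hence, for a sequence bounded in total variation, pointwise convergence of these functions implies weak convergence.

## 2. THE MAIN RESULT

For $\lambda\in[-1,1]$ put $e_\lambda(u)=1+\lambda(2u-1)$ and
$$\rho_\lambda(x,y)=\sup_\phi\int_{\phi(x)}^{\phi(y)}\frac{du}{e_\lambda(u)},\qquad F_\lambda(x,v)=\sup_\phi\frac{\dot\phi(v)}{e_\lambda(\phi(x))},$$
where $\phi$ runs over all tests except the constants $0$ and $1$. For a finite nonnegative Borel measure $\mu$ on $[-1,1]$ let $\rho_\mu=\int\rho_\lambda\,d\mu(\lambda)$ and $F_\mu=\int F_\lambda\,d\mu(\lambda)$.

**Lemma 1.** $\rho_\mu$ is a straight distance and satisfies (D3) for all affine maps. Moreover, $\rho_\mu(x,x+hv)/h\to F_\mu(x,v)$ as $h\downarrow0$.

*Proof.* For $\rho_\lambda$, properties (D1) and (D3) follow from the definition. Let $x,x+v\in K^\circ$, $r_\phi=\dot\phi(v)/e_\lambda(\phi(x))$ and $r=\sup r_\phi=F_\lambda(x,v)$. Then
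$$\frac{\dot\phi(v)}{e_\lambda(\phi(x+tv))}=\frac{r_\phi}{1+2\lambda t r_\phi},\qquad 0\le t\le1 .$$
The right side increases with $r_\phi$. The left side is at most $\|v\|_{x+tv}/2$, because $e_\lambda(u)\ge2\min(u,1-u)$. Consequently
$$\rho_\lambda(x+t_1v,\,x+t_2v)=\int_{t_1}^{t_2}\frac{r\,dt}{1+2\lambda tr},\qquad 0\le t_1\le t_2\le1,\tag{1}$$
with an integrand bounded uniformly in $\lambda$. This gives (D2), and integration over $\lambda$ gives the rest. $\square$

**Remark 1.** Replacing $\phi$ by $1-\phi$ shows that $\rho_{-\lambda}(x,y)=\rho_\lambda(y,x)$. For $\lambda>0$ the nonnegative multiples of the functions $e_\lambda\circ\phi$ are exactly the affine functions which are nonnegative on
$$K_\lambda=K+\tfrac{1-\lambda}{2\lambda}(K-K).$$
Thus $\lambda(\rho_\lambda+\rho_{-\lambda})$ is the Hilbert metric of $K_\lambda$. The distance $\rho_0$ comes from the norm with unit ball $K-K$. It is half the variation distance on a simplex and half the trace norm distance on density matrices.

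**Interpretation as a perimeter.** The risk set of the testing problem $(x,y)$ is
$$R(x,y)=\{(\phi(x),1-\phi(y)):\ \phi\text{ a test}\}.$$
Below its diagonal $\alpha+\beta=1$ consider the lines
$$\alpha+\beta=1-h\,e_\lambda(\alpha),\qquad |\lambda|\le1,\quad h>0,\quad 1+2\lambda h>0 .$$
Such a line cuts off a part of $R(x,y)$ if and only if $h<F_\lambda(x,y-x)$. By (1), $\rho_\mu(x,y)$ is the measure of the set of cutting lines with respect to
$$\frac{dh\,d\mu(\lambda)}{1+2\lambda h}.$$
For $|\lambda|<1$ a cutting line meets the lower boundary twice and misses the diagonal. So, if $\mu$ has no atoms at $\pm1$, then $\rho_\mu$ is the length of the lower boundary minus that of the diagonal, length being defined by Crofton's formula. The divergences $I_{f_p}$ of [10] measure the same set of lines by a translation invariant measure, in accordance with Feldman and Österreicher [5].

**Theorem.** Let $\rho$ be a straight distance on an admissible class $\mathcal K$. Then there is a unique finite nonnegative Borel measure $\mu$ on $[-1,1]$ such that
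$$\rho(x,y)=\int_{[-1,1]}\rho_\lambda(x,y)\,d\mu(\lambda)\qquad\text{for all }K\in\mathcal K,\ x,y\in K^\circ .$$

By Remark 1, $\rho$ is symmetric if and only if $\mu$ is. It separates points if and only if $\mu\ne0$.

**Corollary 1.** Let $\rho$ be finite and nonnegative on the pairs of positive definite density matrices of every finite size. Suppose that it satisfies (D1) and (D2), and (D3) for completely positive trace-preserving maps. Then $\rho=\rho_\mu$ for a unique $\mu$. In particular, (D3) holds for all positive trace-preserving maps, and every straight distance on the simplices has exactly one quantum extension of this kind.

Indeed, the state spaces of the algebras $M_d\oplus\mathbb C^n$, realized by block diagonal matrices, form an admissible class. Its elementary maps are completely positive, and they extend to the full matrix algebras by first deleting the off-diagonal blocks.

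**Corollary 2.** Let a metric be given on the interior of every convex body of every finite dimension, so that segments are geodesics and affine maps do not increase distances. Then it is a nonnegative mixture of $\rho_0$ and the Hilbert metrics of the bodies $K_\lambda$, $0<\lambda\le1$, with weights independent of $K$.

**Remark 2.** It is not enough to impose (D2) on the simplices. Let $\mu=\delta_{1/2}+\delta_{-1/2}$ and let $\rho'(x,y)$ be the supremum of $\rho_\mu(Tx,Ty)$ over measurements $T$. Then $\rho'$ satisfies (D1) and (D3) and equals $\rho_\mu$ on simplices. Take noncommuting $2\times2$ states $x$ and $y=x+v$. For $\lambda=\pm\frac12$ the matrix $v-2\lambda F_\lambda(x,v)x$ is indefinite, and the only optimal test is given by its positive spectral projection. These two projections do not commute, so they lie outside the compact set of jointly measurable pairs of tests. Hence $\rho'(x,y)<\rho_\mu(x,y)$.

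Thus the usual bounds by measurements and preparations (cf. Matsumoto [8]) do not suffice to pass from simplices to other state spaces. We shall mix the given testing problem with a classical coin. Lemmas 3 and 4 will show that the infinitesimal difference between $\rho$ and $\rho_\mu$ does not depend on how informative the coin is. For an extremely informative coin the two bounds do meet.

From now on $\rho$ is a straight distance on $\mathcal K$.

**Lemma 2.** The limit $F(x,v)=\lim_{h\downarrow0}\rho(x,x+hv)/h$ exists, is continuous, and is sublinear in $v$. It does not increase under elementary maps. With a constant $C$ independent of $K$,
$$F(x,v)\le C\|v\|_x,\qquad (1-\|x'-x\|_x)\,F(x',v)\le F(x,v).\tag{2}$$
For $C^1$ paths in $K^\circ$ we have $\rho(x_0,x_1)\le\int_0^1F(x_t,\partial_tx_t)\,dt$, with equality for segments.

*Proof.* On the state space $[0,1]$ the function $u\mapsto\rho(\frac14,u)$ is nondecreasing for $u>\frac14$, so it has a finite derivative at some $u_0$. By (D2), $\rho(u_0,u_0+h)\le Ch$ for small $h\ge0$. The preparation $u\mapsto x+(u-u_0)v/\|v\|_x$ now gives $\rho(x,x+v)\le C\|v\|_x$ when $\|v\|_x$ is small. By (D1), $\rho$ is locally Lipschitz.

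Define $F$ at first as a lower limit. It is positively homogeneous and Lipschitz in $v$, and it does not increase under elementary maps. If $0<\varepsilon=\|x'-x\|_x<1$, then $x'=(1-\varepsilon)x+\varepsilon y$ with $y\in K$. The corresponding map (E2) gives the second inequality in (2). Hence $F$ is continuous.

Along a $C^1$ path the Lipschitz function $t\mapsto\rho(x_0,x_t)$ has derivative at most $F(x_t,\partial_tx_t)$ almost everywhere by (D1). On segments equality holds by (D2). This proves the last assertion and shows that the lower limit is a limit. Subadditivity follows from (D1) for $x$, $x+hv$, $x+hv+hv'$. $\square$

Let $q$ be a positive probability vector of length $n$ and let $w$ have sum zero. For $0<\theta<1$ we write
$$F^\theta(x,q;v,w)=F\big(\theta x+(1-\theta)q,\ \theta v+(1-\theta)w\big),$$
computed in $K^{(n)}$. For $\theta=0$ this symbol means $F(q,w)$, and for $\theta=1$ it means $F(x,v)$.

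**Lemma 3.** Let $0\le\theta<1$ and $S=\|w\|_q$. There is a signed measure $\nu$ on $[-S,S]$, of total variation at most $CS$, such that
$$F^\theta(x+tv,q+tw;v,w)-F^\theta(x+tv,q;v,0)=\int\frac{d\nu(s)}{(1+ts)^2}\tag{3}$$
whenever $|t|\max(S,\|v\|_x)<1$. There is also a finite nonnegative measure $\sigma$ on $[-S,S]$ with
$$F(q+tw,w)=\int\frac{d\sigma(s)}{1+ts},\qquad |t|S<1.\tag{4}$$

*Proof.* We pass to a continuum of classical outcomes. Invariance under their relabelling then yields a conserved quantity, as in Arnold's treatment of fluid motion [1].

*Step 1: the continuum.* Let $\mathcal E$ be the space of smooth functions on $[0,1]$ which vanish at $0$ and $1$. Let $\gamma$ be a smooth increasing diffeomorphism of $[0,1]$ and let $\eta\in\mathcal E$. For a partition $\pi$ of $[0,1]$ into intervals, denote their vectors of increments by $\gamma_\pi,\eta_\pi$.

Splitting a classical outcome in a fixed proportion does not change $F^\theta$, since splitting and merging are both elementary. By Lemma 2, refining $\pi$ therefore changes $F^\theta(x,\gamma_\pi;v,\eta_\pi)$ by at most $C$ times the largest oscillation of $\eta'/\gamma'$ on a cell of $\pi$. So the limit
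$$\Phi(x,\gamma;v,\eta)=\lim_{\operatorname{mesh}\pi\to0}F^\theta(x,\gamma_\pi;v,\eta_\pi)$$
exists. For every smooth increasing diffeomorphism $\psi$,
$$\Phi(x,\gamma\circ\psi;v,\eta\circ\psi)=\Phi(x,\gamma;v,\eta).\tag{5}$$
By Lemma 2, $\Phi$ is continuous for the $C^1$ topology and sublinear in $(v,\eta)$. Adding $\xi$ to $\eta$ changes it by at most $C\max|\xi'/\gamma'|$. By dominated convergence, segments minimize the integral of $\Phi$ among smooth paths $(x_t,\gamma_t)$ with given ends.

*Step 2: the conserved quantity.* Fix $z\in\mathcal E$ with $z''<0$ on $[0,1]$, and put $S_z=\max|z'|$. Let $I=[-t_0,t_0]$, where $0<t_0\max(S_z,\|v\|_x)<1$. For $t\in I$ and $\xi\in\mathcal E$ put
$$x_t=x+tv,\qquad\gamma_t=\mathrm{id}+tz,\qquad H(z,t)=\Phi(x_t,\gamma_t;v,z),$$
$$N_t(\xi)=\Phi(x_t,\gamma_t;v,z+\gamma_t'\xi)-H(z,t).$$
Each $N_t$ is convex, and $N_t(0)=0$. We claim that a single linear functional $m$ on $\mathcal E$ satisfies
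$$m(\xi)\le N_t(\xi)\qquad\text{for all }\xi\in\mathcal E,\ t\in I.\tag{6}$$

Let $\xi_t\in\mathcal E$ be a smooth family with $\int_I\xi_t\,dt=0$. For small $\varepsilon>0$ put $\psi_t=\mathrm{id}+\varepsilon\int_{-t_0}^t\xi_\tau\,d\tau$. The path $(x_t,\gamma_t\circ\psi_t)$ has the same ends as the segment $(x_t,\gamma_t)$, and
$$\partial_t(\gamma_t\circ\psi_t)=\big(z+\varepsilon\gamma_t'\cdot(\xi_t\circ\psi_t^{-1})\big)\circ\psi_t .$$
Minimality, (5) and convexity give
$$0\le\int_IN_t(\varepsilon\,\xi_t\circ\psi_t^{-1})\,dt\le\varepsilon\int_IN_t(\xi_t)\,dt+O(\varepsilon^2).$$
Thus $\int_IN_t(\xi_t)\,dt\ge0$. The convex function
$$M(\xi)=\inf\Big\{\int_IN_t(\xi_t)\,dt:\ (\xi_t)\text{ smooth},\ \int_I\xi_t\,dt=\xi\Big\}$$
therefore vanishes at $0$. It is nowhere $+\infty$, hence it is finite. The Hahn–Banach theorem provides a linear $m\le M$. For $\xi_t=\chi(t)\xi$ with $0\le\chi\le1$, convexity gives $m(\xi)\int\chi\,dt\le\int\chi(t)N_t(\xi)\,dt$. Concentrating $\chi$ at a point proves (6).

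If $\xi\ge0$, then $z-\varepsilon\xi$ is concave and at most $z$ for small $\varepsilon>0$. Applying (A) on each partition, we get $N_0(-\varepsilon\xi)\le0$, so $m(\xi)\ge0$. Hence there is a nonnegative measure $\sigma_z$ on $[-S_z,S_z]$ with
$$m\big(z\cdot g(z')\big)=\int g\,d\sigma_z\qquad\text{for smooth }g.$$
Its mass is $m(z)\le N_0(z)\le CS_z$.

*Step 3: the formulas for smooth $z$.* If $\theta=0$, homogeneity gives $N_t(\pm z/\gamma_t')=\pm H(z,t)$. By (6),
$$H(z,t)=m(z/\gamma_t')=\int\frac{d\sigma_z(s)}{1+ts}\qquad(\theta=0).\tag{7}$$

For general $\theta$ let $\psi=(\gamma_t+\varepsilon tz)^{-1}\circ\gamma_t$. In the $C^1$ norm,
$$\psi=\mathrm{id}-\varepsilon tz/\gamma_t'+O(\varepsilon^2),\qquad(1+\varepsilon)\,z\circ\psi=z+\varepsilon z/\gamma_t'+O(\varepsilon^2).$$
By (5) and (6), for small $\varepsilon$ of either sign,
$$H((1+\varepsilon)z,t)-H(z,t)=N_t\big(\varepsilon z/\gamma_t'^{\,2}\big)+O(\varepsilon^2)\ge\varepsilon\int\frac{d\sigma_z(s)}{(1+ts)^2}+O(\varepsilon^2).$$
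Apply this to $\tau z$, $0<\tau\le1$. The function $\tau\mapsto H(\tau z,t)$ is Lipschitz on $[0,1]$ by (5) and Step 1. Wherever its derivative exists, it must equal $\tau^{-1}\int(1+ts)^{-2}d\sigma_{\tau z}(s)$. The measure $\tau^{-1}\sigma_{\tau z}$ does not depend on $t$ and has mass at most $CS_z$. So for finitely many $t_j\in I$ and real $c_j$,
$$\Big|\sum_jc_j\big(H(z,t_j)-H(0,t_j)\big)\Big|\le CS_z\max_{|s|\le S_z}\Big|\sum_j\frac{c_j}{(1+t_js)^2}\Big|.$$
The theorems of Hahn–Banach and Riesz give a signed measure $\nu_z$ on $[-S_z,S_z]$, of total variation at most $CS_z$, with
$$H(z,t)-H(0,t)=\int\frac{d\nu_z(s)}{(1+ts)^2},\qquad t\in I.\tag{8}$$

*Step 4: finitely many outcomes.* We may assume that $w\ne0$ and that $w_i/q_i$ is nonincreasing. Let $z_0$ be the concave polygon through the origin and the points $(q_1+\dots+q_i,\,w_1+\dots+w_i)$. Rounding its corners and adding a small multiple of $u(1-u)$ produces $z\in\mathcal E$ with
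$$z''<0,\qquad S_z\le S+\varepsilon,\qquad(1-\varepsilon)z_0\le z\le(1+\varepsilon)z_0 .$$
Apply (A) on partitions which contain the corners. For fixed $t$ and small $\varepsilon$, it follows that $H(z,t)$ lies between the two numbers
$$F^\theta\big(x_t,\,q+t(1\pm\varepsilon)w;\,v,\,(1\pm\varepsilon)w\big).$$
Also $H(0,t)=F^\theta(x_t,q;v,0)$. Let $\varepsilon\downarrow0$ and $t_0\uparrow1/\max(S,\|v\|_x)$, and take weak limits along a subsequence. Then (8) becomes (3), and (7) with $v=0$ becomes (4). $\square$

The next lemma says that a solution of the Euler equation which has the form (3) is determined by its behaviour at $v=0$ and near the longest chords of $K$ in each direction.

**Lemma 4.** Let $K\subset\mathbb R^k$ be a convex body and $L>0$. For $(x,v)\in K^\circ\times\mathbb R^k$ put $S=L+\|v\|_x$, and let $\nu_{x,v}$ be a signed measure on $[-S,S]$ whose total variation is at most a fixed multiple of $S$. Suppose that
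$$\Gamma(x,v,t)=\int\frac{d\nu_{x,v}(s)}{(1+ts)^2},\qquad |t|S<1,$$
is continuous and has the following properties.

(i) $\partial_t(\nabla_v\Gamma-t\nabla_x\Gamma)=\nabla_x\Gamma$ in the sense of distributions.

(ii) $\Gamma(x,0,t)=0$.

(iii) If $a_j,b_j\in K^\circ$, $0\le r_j\le R$, and there are tests with $\phi_j(a_j)-\phi_j(b_j)\to1$, then
$$\Gamma\big(\tfrac12(a_j+b_j),\,r_j(a_j-b_j),\,t\big)\to0\qquad\text{for }|t|(L+2R)<1.$$

Then $\Gamma=0$.

*Proof.* By (C), $\nu_{x,v}$ is weakly continuous in $(x,v)$ and $\nu_{x,0}=0$. Fix a smooth function $g$ with compact support in $\mathbb R\times\mathbb R^k$. Consider the continuous $k$-form on $K^\circ\times\mathbb R^k$
$$\Omega=\int g(s,v-sx)\,(dv_1-s\,dx_1)\wedge\dots\wedge(dv_k-s\,dx_k)\ \nu_{x,v}(ds).$$

Let $\tilde\nu$ arise from $\nu$ by mollification in $(x,v)$. Equation (i) becomes
$$\int(1+ts)^{-3}\,(\nabla_x\tilde\nu+s\nabla_v\tilde\nu)(ds)=0$$
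for small $t$. By (C), $\nabla_x\tilde\nu=-s\nabla_v\tilde\nu$. So the differential of $\tilde\nu$, like that of $g(s,v-sx)$, is a combination of the forms $dv_i-s\,dx_i$. The form built from $\tilde\nu$ in place of $\nu$ is therefore closed. These forms converge to $\Omega$ uniformly on compact sets. Hence $\Omega$ has integral zero over the boundary of every smooth compact $(k+1)$-chain.

Take $K_j$ and $h_j$ as in (B). For unit vectors $\omega$ put
$$a=\nabla h_j(\omega),\qquad b=\nabla h_j(-\omega),\qquad c=\tfrac12(a+b),\qquad d=a-b .$$
The number $\langle d,\omega\rangle$ is the width of $K_j$ in direction $\omega$. It tends uniformly to the width of $K$. In particular $|d|$ is bounded away from zero. So there is an $R$, independent of $j$, such that $\Omega=0$ at all points $(x,Rd)$.

Fix $x_0\in K^\circ$ and use the chain
$$(\tau,r,\omega)\mapsto\big((1-\tau)x_0+\tau c(\omega),\ r\,d(\omega)\big),\qquad0\le\tau\le1,\quad0\le r\le R .$$
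The faces $r=0$ and $r=R$ contribute nothing. By (B), applied to $K_j-K_j$, the face $\tau=0$ parametrizes $\{x_0\}\times R(K_j-K_j)$. Enlarging $R$ if necessary, we may suppose that this set contains the support of $\Omega$ over $x_0$.

The differentials of $a$ and $b$ are $A$ and $-B$, where $A,B$ are positive definite maps of $\omega^\perp$. The Jacobian of $(r,\omega)\mapsto rd-sc$ is thus
$$\langle d,\omega\rangle\det\big(r(A+B)-\tfrac s2(A-B)\big)=J(\omega)\prod_{i=1}^{k-1}\big(r-\tfrac s2\beta_i\big).$$
Here $J=\langle d,\omega\rangle\det(A+B)>0$, and the $\beta_i\in[-1,1]$ are the eigenvalues of $(A+B)^{-1}(A-B)$. Equating the integrals over the faces $\tau=0$ and $\tau=1$ gives
$$\int_{\mathbb R^k}\!\int g(s,v-sx_0)\,\nu_{x_0,v}(ds)\,dv=\int J(\omega)\int_0^R\Big[\int g(s,rd-sc)\prod_i\big(r-\tfrac s2\beta_i\big)\,\nu_{c,rd}(ds)\Big]dr\,d\omega .\tag{9}$$

Normalize $\langle\cdot,\omega\rangle$ to a test $\phi$ which maps $K$ onto $[0,1]$. Then $\phi(a)-\phi(b)$ is the ratio of the two widths, and it tends to $1$ uniformly. Since $\|rd\|_c\le2R$, (iii) and (C) show that $\nu_{c,rd}\to0$ weakly along any sequence of parameters $(r_j,\omega_j)$. The integrands in the bracket form a bounded equicontinuous family of functions of $s$. So the bracket tends to zero uniformly in $(r,\omega)$. Moreover,
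$$\int J\,d\omega=k\operatorname{vol}(K_j-K_j)\le k\operatorname{vol}(K-K).$$
Hence the left side of (9) is zero. Taking $g(s,y)=\chi(s)\psi(y+sx_0)$ with arbitrary smooth compactly supported $\chi,\psi$, we conclude from weak continuity that $\nu_{x_0,v}=0$ for all $v$. $\square$

*Proof of the Theorem.* By Lemma 2 it suffices to find $\mu$ with $F=F_\mu$. By Lemma 1, Lemmas 2 and 3 also apply to $F_\mu$.

*Step 1: two outcomes.* On a simplex, the points $(\phi(q),\dot\phi(w))$ lie below the polygon $z_0$ of the proof of Lemma 3. So for $w\ne0$,
$$F_\lambda(q,w)=\max_A\frac{w(A)}{e_\lambda(q(A))},\tag{10}$$
where $A$ runs over the nonempty proper upper level sets of $w_i/q_i$. For $q=(\frac12,\frac12)$ and $w=(\frac12,-\frac12)$ this gives
$$F_\mu(q+tw,w)=\frac12\int\frac{d\mu(\lambda)}{1+\lambda t},\qquad|t|<1.$$
By (4) and (C), exactly one $\mu$, namely $2\sigma$, makes this equal to $F(q+tw,w)$. We fix this $\mu$. Interchanging the two outcomes covers the opposite direction, so $F=F_\mu$ on the state space $[0,1]$.

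*Step 2: the hypotheses of Lemma 4.* Regard $K$ as a body in $\mathbb R^k$, $k\ge1$. Fix $0<\theta\le1$ and $q,w$ with $\|w\|_q\le L$. Let
$$G(x,v,t)=F^\theta(x+tv,q+tw;v,w),$$
and define $G_\mu$ in the same way from $F_\mu$. If $y(t)\in\mathbb R^k$ is smooth and supported in a short interval, minimality of segments says that the integral of
$$G\big(x+\varepsilon(y-ty'),\ v+\varepsilon y',\ t\big)$$
over this interval has a local minimum at $\varepsilon=0$. This remains true after convolution in $(x,v)$ with a nonnegative mollifier. Differentiating in $\varepsilon$ and then removing the mollifier gives (i) for $G$, and likewise for $G_\mu$. This is a form of Hamel's equation [6].

Suppose now that either $\theta=1$, or $F=F_\mu$ is already known on all simplices. We claim that $G-G_\mu$ satisfies (ii) and (iii).

For (ii), collapse $K$ to a point and send this point back to $x$, keeping the classical outcomes. Both maps are elementary. So $G(x,0,t)$ and $G_\mu(x,0,t)$ can be computed on a simplex, where they agree.

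For (iii), use the preparation $u\mapsto ua_j+(1-u)b_j$ and the measurement $\phi_j$, again keeping the classical outcomes. They enclose both $G$ and $G_\mu$ between the same two values of $F^\theta_\mu$, in which $K$ is replaced by $[0,1]$. The upper value belongs to the point $\frac12+tr_j$ and the vector $r_j$. The lower one belongs to their images under $u\mapsto u\phi_j(a_j)+(1-u)\phi_j(b_j)$. This map tends to the identity, and the points stay in a compact subset of $(0,1)$. By continuity the gap tends to zero, which proves the claim.

*Step 3: simplices.* Let $K$ be a simplex and $\Gamma(x,v,t)=(F-F_\mu)(x+tv,v)$. Formula (3) with $\theta=0$ provides the representation needed in Lemma 4, say with $L=1$. Step 2 with $\theta=1$ provides (i)–(iii). Hence $F=F_\mu$ on all simplices.

*Step 4: adding a coin.* Let $K\in\mathcal K$ be arbitrary, $0<\theta<1$, $q=(\frac12,\frac12)$ and $w_L=(\frac L2,-\frac L2)$. Put $\Delta=F^\theta-F^\theta_\mu$ and
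$$\Gamma(x,v,t)=\Delta(x+tv,q+tw_L;v,w_L)-\Delta(x+tv,q;v,0).$$
By (3) and Steps 2 and 3, Lemma 4 applies. At $t=0$ it gives
$$\Delta(x,q;v,0)=\Delta(x,q;v,w_L)\qquad\text{for every }L>0.\tag{11}$$

*Step 5: the limit $L\to\infty$.* Let $v\ne0$. Write $v=\kappa(a-b)$, where $\kappa>0$, $a,b\in K$, and $a-b$ lies on the boundary of $K-K$. A supporting functional at $a-b$ yields a test with $\phi(a)=1$ and $\phi(b)=0$. For small $\varepsilon>0$ we have $x=\varepsilon a+\varepsilon b+(1-2\varepsilon)c$ with $c\in K$. Thus $(x,v)$ is obtained by a preparation from the first of the classical pairs
$$(P,W)=\big((\varepsilon,\varepsilon,1-2\varepsilon),(\kappa,-\kappa,0)\big),\qquad(P,W)=\big((\phi(x),1-\phi(x)),(\kappa,-\kappa)\big),$$
and it is sent to the second by a measurement. By Step 3, both $F^\theta(x,q;v,w_L)$ and $F_\mu^\theta(x,q;v,w_L)$ lie between the two values of $F^\theta_\mu(P,q;W,w_L)$.

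For large $L$ every set $A$ in (10) contains the first side of the coin and omits the second. With $\Lambda=(1-\theta)L/2$ we get
$$F^\theta_\lambda(P,q;W,w_L)=\max_B\frac{\Lambda+\theta W(B)}{1+\lambda\theta(2P(B)-1)}=\frac{\Lambda}{1-\theta|\lambda|}+\delta_L(\lambda),$$
where $B$ runs over all sets of outcomes of $P$, and the last equality defines $\delta_L$. For both pairs $\max_BW(B)=\kappa$. Therefore
$$0\le\delta_L(\lambda)\le\frac{\theta\kappa}{1-\theta},\qquad\delta_L(0)=\theta\kappa .$$
For $\lambda\ne0$ the denominator is least only at the empty set or only at the full set, and there $W(B)=0$. So $\delta_L(\lambda)=0$ for all sufficiently large $L$. By dominated convergence, $\int\delta_L\,d\mu\to\theta\kappa\,\mu(\{0\})$ for both pairs. The gap between the two bounds tends to zero, and (11) gives $\Delta(x,q;v,0)=0$.

Finally, consider the map $y\mapsto\theta y+(1-\theta)q$ from $K$ to $K^{(2)}$, and the map back which fixes $K$ and sends both sides of the coin to $x$. Both are elementary, so
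$$\theta F(x,v)\le F^\theta(x,q;v,0)\le F(x,v).$$
The same holds for $F_\mu$. Letting $\theta\uparrow1$ yields $F(x,v)=F_\mu(x,v)$. $\square$
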